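# A Short Proof of Success Under Dependence in the Algorithmic Search Framework

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithmic Search Framework, satisfaction, mutual information, Gibbs' inequality

**Abstract:** A search algorithm can find highly rewarded elements only to the extent that it has information about the rewards. Knell et al. (2024) quantify this for quantized rewards, bounding both the probability of reaching a threshold and the expected reward. We prove their threshold bound with one identity, one use of Gibbs' inequality, and an elementary counting lemma. Their expectation bound then follows in one line. The proof covers any number of quantization levels, including cases where the counting formula in the original proof does not apply.

## 1 Introduction

The Algorithmic Search Framework (ASF) treats learning as a search through a finite set of hypotheses, guided by an information resource such as training data (Montañez, 2017). Knell et al. (2024) extend it by giving each hypothesis a numerical reward, called its **satisfaction**. Their main result, stated for probabilities in their Theorem 5.2 and for expectations in their Theorem 5.3, limits the satisfaction that any algorithm can obtain from a given amount of information.

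Their proof follows the textbook derivation of Fano's inequality. It splits a conditional entropy into success and failure terms, bounds each by a maximum entropy, applies the chain rule in two orders, invokes the data processing inequality, and solves for the probability of success. A second entropy decomposition handles the expectation.

We replace these steps by a single comparison of two distributions. One is the posterior distribution of the satisfaction vector. The other is a guess that draws the value at the queried element and fills in the remaining values uniformly. The numerator of the bound equals the average divergence between these distributions plus the mean of a non-negative variable that is large on success. Markov's inequality finishes the proof.

We review earlier work, fix the setting, state the results, and give an example. All proofs are in the Appendix.

## 2 Related Work

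Montañez (2017) proved the success under dependence bound for binary targets, and Sam et al. (2020) extended it to decomposable success metrics. The quantized bounds are due to Knell et al. (2024), whose proof is the only earlier one we know. We keep their observation that revealing one satisfaction value leaves a shorter vector with a known sum.

These bounds belong to the family of generalized Fano inequalities, usually proved through entropy chain rules (Duchi and Wainwright, 2013) or through data processing for divergences (Chen et al., 2016; Gerchinovitz et al., 2020). Our intermediate inequality (3) is close in spirit to work of Dong and Fan (2013), who retain the whole distribution of the number of symbol errors rather than an error indicator. We use none of these results.

Our tools are classical. Bounding mutual information by comparing the posterior with an auxiliary distribution is familiar from Barber and Agakov (2003). The counting lemma is an instance of the unimodality of products of symmetric unimodal polynomials (Stanley, 1989), and we prove the case we need. Our contribution is to derive the ASF bounds from a suitably chosen auxiliary distribution.

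## 3 The Algorithmic Search Framework (ASF)

### 3.1 The Search Problem

A problem $(\Omega,\mathbf s,F)$ consists of a finite search space $\Omega$ of size $n$, a vector $\mathbf s$ assigning a satisfaction $\mathbf s(x)$ to each $x\in\Omega$, and an information resource $F$. We let the satisfaction vector be a random variable $S$, jointly distributed with $F$ in any way.

### 3.2 The Search Algorithm

Averaging an algorithm's query distributions over its steps and runs gives a distribution $\overline{\mathbf P}_F$ on $\Omega$. Its per-query performance is that of a single draw $X\sim\overline{\mathbf P}_F$. The algorithm learns about $S$ only through $F$, so

$$X\text{ and }S\text{ are conditionally independent given }F. \tag{1}$$

This is the Markov chain $S\to F\to X$ assumed by Knell et al., and it is the only property of the algorithm we use.

## 4 Quantized ASF

### 4.1 Definitions

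Logarithms are in base 2.

**Definition 4.1 (Quantized Satisfaction).** Fix $c>0$ and an integer $m\ge1$, and let $Q=\{0,c,\dots,mc\}$. Write $\tau_{j;r}$ for the set of vectors in $Q^r$ with sum $j$. The vector $S$ has an arbitrary distribution $\mathcal D_{\tau_k}$ on $\tau_k=\tau_{k;n}$. The satisfaction obtained is $Y=S(X)$, and its mean is $q=\mathbb E[Y]$.

**Definition 4.2 (Completion Counts).** Let
$$N=|\tau_k|,\qquad N_y=|\tau_{k-y;n-1}|.$$
For every $x\in\Omega$ and $y\in Q$, exactly $N_y$ vectors in $\tau_k$ have value $y$ at $x$, as we see by deleting coordinate $x$. In particular, $N_y\le N$ for $y\in Q$.

**Definition 4.3 (Terms of the Bound).** With $\mathcal U$ denoting a uniform distribution, let
$$B=I(S;F)+D_{\mathrm{KL}}(\mathcal D_{\tau_k}\,\|\,\mathcal U_{\tau_k})+H(S(X)\mid X),$$
$$\Delta_u=H(\mathcal U_{\tau_{k;n-1}})-H(\mathcal U_{\tau_{k-u;n-1}})=\log\frac{N_0}{N_u}.$$

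### 4.2 Conventions

We include $0$ in $Q$, as Knell et al. do in their proofs and examples. The statement in their main text omits $0$, and is false if read that way. For $Q=\{1,2\}$, $n=k=3$ and $u=1$, the only vector is $(1,1,1)$, so $\Pr(Y\ge1)=1$ while $B=0$ and $\Delta_1=1$.

We also make explicit that a denominator $\Delta_u$ must be defined and positive, that is, $N_0>N_u>0$. Nothing is lost: when $\Delta_u\le0$, the undivided inequality $\Delta_u\Pr(Y\ge u)\le B$ is immediate from $B\ge0$. A threshold between two levels can be rounded up without changing the event $Y\ge u$.

## 5 Results

Theorems 5.2 and 5.3 carry the same numbers as in Knell et al. (2024).

### 5.1 Success Under Dependence

We first record that once a satisfaction value has fewer completions than zero does, no larger value has more.

**Lemma 5.1.** *If $u\ge0$ and $N_0>N_u>0$, then $N_y\le N_u$ for every $y\in Q$ with $y\ge u$.*

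**Theorem 5.2.** *For every $u\ge0$ with $\Delta_u>0$,*
$$\Pr(S(X)\ge u)\le\frac{B}{\log(N/N_u)}\le\frac{I(S;F)+D_{\mathrm{KL}}(\mathcal D_{\tau_k}\,\|\,\mathcal U_{\tau_k})+H(S(X)\mid X)}{H(\mathcal U_{\tau_{k;n-1}})-H(\mathcal U_{\tau_{k-u;n-1}})}.$$

The right-hand side is the bound of Knell et al. In the sharper middle expression, $N_u/N$ is, for $u\in Q$, the chance that a blind query to a uniformly random vector returns $u$. For binary targets and $u=1$, this chance is $k/n$ and $H(Y\mid X)\le1$, so we also recover the bound of Montañez (2017).

### 5.2 Expected Satisfaction Under Dependence

**Theorem 5.3.** *Let $c_0=c$ and $c_m=mc$ be the smallest and largest positive levels. If $\Delta_{c_0}>0$, then*
$$q\le\frac{I(S;F)+D_{\mathrm{KL}}(\mathcal D_{\tau_k}\,\|\,\mathcal U_{\tau_k})+H(S(X)\mid X)}{\frac1{c_m}\left(H(\mathcal U_{\tau_{k;n-1}})-H(\mathcal U_{\tau_{k-c_0;n-1}})\right)}.$$

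This needs no separate entropy calculation, because it follows from Theorem 5.2 at the lowest positive threshold.

### 5.3 A Sharper Expectation Bound

Combined with a standard log-concavity fact, the same argument improves Theorem 5.3 by a factor of $m$. The two theorems do not depend on this supplement.

**Proposition 5.4.** *If $\Delta_c>0$, then $q\le cB/\Delta_c$.*

## 6 Example

### 6.1 Setup

Take $Q=\{0,1,2,3\}$, $n=3$, $k=4$ and $u=3$. Table 1 gives the completion counts, which sum to $N=12$. The denominator $\Delta_3=\log(3/2)$ is positive.

Table 1: Completion Counts

| $y$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $N_y$ | 3 | 4 | 3 | 2 |

Let $F$ be constant, let the algorithm always query the first element, and let $S$ be uniform on the vectors whose first entry is a fixed $y$. Then $Y=y$ and $B=\log(N/N_y)$.

### 6.2 Example Result

For $y=3$, success is certain and the first inequality of Theorem 5.2 is an equality. The original bound is $\log6/\log(3/2)\approx4.42$.

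For $y=1$, we have $H(S\mid Y<3,X)=\log4$, although the original proof bounds this failure term by $\log N_0=\log3$. That step relies on monotonicity in $k$, deduced from the formula $|\tau_k|=\binom{n+k/c-1}{k/c}$. The formula holds only when $k\le mc$, and here it gives 15 instead of 12. Our proof needs only $N_Y\le N$ on failure, so it is unaffected.

## 7 Conclusion

Both dependence bounds for quantized satisfaction follow from comparing the posterior with one explicit guess. The proof needs no entropy chain rule, data processing inequality, or formula for the number of satisfaction vectors. It also establishes the bounds when $k>mc$. The identity behind it requires only that the completion counts be the same at every element, so it remains available for other finite families of satisfaction vectors that are closed under permutation.

## REFERENCES

Barber, D. and Agakov, F. (2003). The IM algorithm: A variational approach to information maximization. In *Advances in Neural Information Processing Systems 16*.

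Chen, X., Guntuboyina, A., and Zhang, Y. (2016). On Bayes risk lower bounds. *Journal of Machine Learning Research*, 17. arXiv:1410.0503.

Dong, Y. and Fan, P. (2013). An extended Fano's inequality for the finite blocklength coding. arXiv:1301.7630.

Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

Gerchinovitz, S., Ménard, P., and Stoltz, G. (2020). Fano's inequality for random variables. *Statistical Science*, 35(2). arXiv:1702.05985.

Knell, M., Rane, S., Bicker, F., Che, T., Wu, A., and Montañez, G. D. (2024). From targets to rewards: Continuous target sets in the Algorithmic Search Framework. In *International Conference on Agents and Artificial Intelligence*. SCITEPRESS.

Montañez, G. D. (2017). The famine of forte: Few search problems greatly favor your algorithm. In *IEEE International Conference on Systems, Man, and Cybernetics*, pages 477–482.

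Sam, T., Williams, J., Tadesse, A., Sun, H., and Montañez, G. D. (2020). Decomposable probability-of-success metrics in algorithmic search. arXiv:2001.00742.

Stanley, R. P. (1989). Log-concave and unimodal sequences in algebra, combinatorics, and geometry. *Annals of the New York Academy of Sciences*, 576:500–535.

## APPENDIX

**Lemma 5.1.** If $u\ge0$ and $N_0>N_u>0$, then $N_y\le N_u$ for every $y\in Q$ with $y\ge u$.

When $k\le mc$, the range of the original counting formula, one sentence suffices: adding $y-u$ to the first entry injects $\tau_{k-y;n-1}$ into $\tau_{k-u;n-1}$. The following proof covers every $k$.

*Proof.* Rescale so that $c=1$, and let $a_r(j)=|\tau_{j;r}|$ for $j\in\mathbb Z$. We claim that $a_r(j)$ is a non-increasing function of $|j-rm/2|$. This is clear for $r=0$.

For $r\ge1$, replacing every entry $t$ by $m-t$ shows that $a_r$ is symmetric about $rm/2$. Also $a_r(j)=\sum_{t=0}^m a_{r-1}(j-t)$, so
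$$a_r(j)-a_r(j-1)=a_{r-1}(j)-a_{r-1}(j-m-1).$$
If $j\le rm/2$, then $j$ is closer to $(r-1)m/2$ than $j-m-1$ is. The difference is therefore non-negative by induction, which proves the claim.

Now take $r=n-1$. Since $a_r(k-u)<a_r(k)$, the point $k-u$ lies to the left of $rm/2$. Hence $a_r(k-y)\le a_r(k-u)$ for $y\ge u$. □

**Theorem 5.2.** For every $u\ge0$ with $\Delta_u>0$,
$$\Pr(Y\ge u)\le\frac{B}{\log(N/N_u)}\le\frac{B}{\Delta_u}.$$

*Proof.* Write $p(\mathbf s)$ and $p(\mathbf s\mid F)$ for the prior and posterior of $S$, and $p(y\mid x)$ for $\Pr(Y=y\mid X=x)$. For each $x$ of positive probability, define
$$g_x(\mathbf s)=\frac{p(y\mid x)}{N_y},\qquad\text{where } y=\mathbf s(x).$$
This is a probability distribution on $\tau_k$, since it shares the mass $p(y\mid x)$ equally among the $N_y$ vectors with value $y$ at $x$.

Writing out the three terms of $B$ from their definitions and substituting $p(Y\mid X)=N_Y\,g_X(S)$ gives
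$$B=\mathbb E\log\left(\frac{p(S\mid F)}{p(S)}\cdot\frac{p(S)}{1/N}\cdot\frac1{p(Y\mid X)}\right)=\mathbb E\log\frac{p(S\mid F)}{g_X(S)}+\mathbb E\log\frac{N}{N_Y}.\tag{2}$$

By (1), the distribution of $S$ given $(F,X)$ is $p(\cdot\mid F)$. The first term on the right is therefore the mean of $D_{\mathrm{KL}}(p(\cdot\mid F)\,\|\,g_X)$. It is non-negative by Gibbs' inequality: for any distributions $p$ and $g$, summing over the support of $p$ gives $\sum p\ln(p/g)\ge\sum(p-g)\ge0$. Thus
$$B\ge\mathbb E\log\frac N{N_Y}.\tag{3}$$

The variable $\log(N/N_Y)$ is non-negative, and by Lemma 5.1 it is at least $\log(N/N_u)$ whenever $Y\ge u$. So $B\ge\Pr(Y\ge u)\log(N/N_u)$. Finally, $N\ge N_0$ gives $\log(N/N_u)\ge\Delta_u>0$. □

**Theorem 5.3.** If $\Delta_{c_0}>0$, then $q\le c_mB/\Delta_{c_0}$.

*Proof.* Either $Y=0$ or $c_0\le Y\le c_m$, so $q\le c_m\Pr(Y\ge c_0)\le c_mB/\Delta_{c_0}$ by Theorem 5.2. □

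**Proposition 5.4.** If $\Delta_c>0$, then $q\le cB/\Delta_c$.

*Proof.* A sequence is log-concave if $a(j)^2\ge a(j-1)a(j+1)$ throughout. We use the following fact: if two polynomials have positive, log-concave coefficient sequences, then so does their product (Stanley, 1989).

Rescale so that $c=1$. The numbers $a(j)=|\tau_{j;n-1}|$ are the coefficients of $(1+z+\dots+z^m)^{n-1}$, so $a(j)/a(j-1)$ is non-increasing for $1\le j\le(n-1)m$. Since $N_0>0$, we have $k\le(n-1)m$. For each integer $y$ with $0\le y\le k$, it follows that
$$\log\frac N{N_y}\ge\log\frac{N_0}{N_y}=\sum_{j=k-y+1}^{k}\log\frac{a(j)}{a(j-1)}\ge y\log\frac{a(k)}{a(k-1)}=y\,\Delta_1.$$
Setting $y=Y$ and applying (3) gives $B\ge q\,\Delta_1$. □
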